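# Dual-Friendly Optimization on Time-Varying Networks in o(1/ε) Rounds, with Application to Wasserstein Barycenters of Continuous Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decentralized minimization, over the $d$-dimensional simplex, of non-smooth convex functions whose conjugates are expectations under private measures. The main example is the Wasserstein barycenter, on a prescribed support and with bounded costs, of measures that may be continuous. For time-varying networks with condition number $\chi$, we give a randomized method that reaches accuracy $\varepsilon$ in
$$\tilde O\big(\chi+(\chi/\varepsilon)^{4/5}+\chi^{2/3}\varepsilon^{-8/9}\big)$$
communication rounds, in place of the known order $\chi/\varepsilon$. A message holds $O(d+\chi)$ numbers and a number of sample points that does not depend on $\varepsilon$ ($d$ points for barycenters). Local computation is not counted. For $\varepsilon\ge\chi^{-3/2}$ we prove that this bound is optimal for the general class, up to logarithms, among all randomized protocols with messages of this size.

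**Keywords:** distributed optimization, dual oracle, Wasserstein barycenter, time-varying networks, communication complexity

## 1 Introduction

The Wasserstein barycenter (WB) [2] averages probability measures in a way that respects the geometry of the underlying space. When the measures belong to different sensors or servers, the cost of finding it is largely the number of communication rounds. This cost grows when links appear and disappear.

Yufereva, Persiianov, Dvurechensky, Gasnikov and Kovalev [1] treated the WB problem on time-varying networks as a non-smooth *dual-friendly* problem, that is, one with tractable conjugates. Their method takes $O(\chi\varepsilon^{-1}\ln\varepsilon^{-1})$ rounds. The order $\chi/\varepsilon$ looks final, because it is optimal for black-box methods on Euclidean Lipschitz problems [9].

The conjugate of a transport cost is more than a black box, however. It is the expectation of a known function under the private measure of a node. A node cannot send its measure, which may have no finite description, but it can send samples. We ask how many rounds this structure saves.

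### 1.1 Related work

**Barycenters.** Distributed methods for continuous input measures and a barycenter with prescribed support were introduced in [3, 4]. For discrete measures on static networks, the methods of [5, 6] take order $1/\varepsilon$ rounds. The centralized method of [7] takes $O(\varepsilon^{-1}\ln d)$ iterations. Time-varying networks are treated in [1] and, for measures on the line, in [8]. We know of no earlier dimension-free bound for continuous measures that is sublinear in $1/\varepsilon$.

**Sharing data.** Giving machines extra samples saves rounds in smooth finite-sum problems [11]. Jin, Karmarkar, Sidford and Wang [12] showed that one sample can be reused in all subproblems of a variance-reduced method. This is the closest earlier result to our upper bound. It assumes that a sampled function becomes fully accessible, which is not possible here.

**Lower bounds.** The lower bounds for time-varying networks [9, 10] apply to methods that form linear combinations of oracle answers. They do not cover protocols that send samples. Bounds for unrestricted protocols are known for the total communication of linear systems [13] and for the rounds of pointer chasing [14].

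### 1.2 Our contributions

- **Upper bound (Theorem 1).** Problems whose conjugates are expectations of a known Lipschitz function are solved in $\tilde O(\chi+(\chi/\varepsilon)^{4/5}+\chi^{2/3}\varepsilon^{-8/9})$ rounds, with bounded messages and free local computation.
- **Lower bound (Theorem 2).** For $\varepsilon\ge\chi^{-3/2}$, no protocol with such messages does better by more than logarithmic factors. In this range the round complexity of the class is $\tilde\Theta(\chi+(\chi/\varepsilon)^{4/5})$.
- **Barycenters (Theorem 3).** The upper bound applies to fixed-support barycenters with bounded costs, including quadratic barycenters of arbitrary Borel measures on a cube.

The method replaces each node by an ensemble of *virtual nodes*. A virtual node consists of a small sample and an offset vector that cancels the sampling error. The optimal offsets are small, so offsets need only rare updates. One node can then simulate a few random virtual nodes and use them to take long proximal steps.

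The method borrows several tools. The splitting is in the spirit of progressive hedging [15], and the two time scales follow communication sliding [16]. The proximal steps use Sherman's area-convex regularizer [17]. They are solved by variance reduction [18], as in [19]. We reuse samples as in [12], through the random rounding of [20], and deliver them by network coding [21].

The lower bound rests on a communication theorem of separate interest (Theorem 4). Suppose two parties must apply an interleaved product of $2T$ random $n\times n$ rotations to a vector, where $T\le n$. Then they need either $\Omega(T)$ rounds or $\Omega(Tn^2)$ bits. The proof adapts density restoration [22] and the conditioning used in direct-sum theorems [23]. The hard network modifies the rotating star of [10].

Two questions remain open. We do not determine the complexity for $\varepsilon<\chi^{-3/2}$. Also, our hard functions are not transport costs, so for barycenters we prove optimality only when $\varepsilon\ge\chi^{-1/4}$.

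**Paper organization.** Section 2 defines the problem and the network. Section 3 gives the method and both bounds. Section 4 treats barycenters. The proofs are in the Appendices.

**Notation.** There are $m$ nodes. The probability simplex in $\mathbb R^d$, $d\ge2$, is $S_1(d)$, and $Y=[-1,1]^d$. Products, squares and logarithms of vectors are entrywise. We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathrm{KL}$ for the Kullback–Leibler divergence, and $P_E$ for the orthogonal projector onto $E$, with $P_E^\perp=I-P_E$. Throughout, $0<\varepsilon\le1/20$ and $L=\ln(md\chi/\varepsilon)$. The symbol $\tilde O$ hides powers of $L$.

## 2 Decentralized optimization

### 2.1 Dual-friendly problems

Let $\Omega$ be a finite set whose points are described by $s$ bits. A function $g:\mathbb R^d\times\Omega\to\mathbb R$ is known to all nodes. Node $i$ alone knows a probability measure $\mu_i$ on $\Omega$, which may have $2^s$ atoms. The problem is
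$$\min_{p\in S_1(d)}F(p)=\frac1m\sum_{i=1}^mf_i(p),\qquad f_i(p)=\max_{y\in Y}\Big\{\langle y,p\rangle-\int g(y,\omega)\,d\mu_i(\omega)\Big\}.\tag{1}$$
Each $f_i$ is convex and 1-Lipschitz in $\ell_1$. An *$\varepsilon$-solution* is a point $p\in S_1(d)$ with $F(p)\le\min F+\varepsilon$.

**Assumption 1.** For an integer $\sigma\ge1$, every $g(\cdot,\omega)$ is convex and $\sqrt{\sigma/d}$-Lipschitz in the Euclidean norm.

### 2.2 Time-varying communication network

In round $n$ the nodes are joined by an undirected graph with a symmetric positive semidefinite matrix $W_n$. Off-diagonal entries of $W_n$ vanish outside the edges, and its kernel consists of the constant vectors. The following assumption is that of [1].

**Assumption 2.** The positive eigenvalues of every $W_n$ lie in $[\lambda_{\max}/\chi,\lambda_{\max}]$.

The sequence $(W_n)$ is fixed in advance but unknown to the nodes. The nodes are numbered, and they know $m,\lambda_{\max},\chi,\varepsilon$. In each round a node sends one bit string, the same to all its current neighbors. It then receives their strings and its own row of $W_n$. Local computation is unrestricted. A protocol *succeeds* if every node outputs an $\varepsilon$-solution.

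## 3 Main results

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 can be run with messages of $O(\sigma s+(d+\chi)L)$ bits in
$$O\Big(L^3\big(\chi+(\chi/\varepsilon)^{4/5}+\chi^{2/3}\varepsilon^{-8/9}\big)\Big)\tag{2}$$
rounds. With probability at least $9/10$, all nodes output the same $\varepsilon$-solution of (1).

*Proof.* See Appendix B.

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Let $\chi\ge18$, $\varepsilon\ge\chi^{-3/2}$ and $\kappa\ge1$. Then there exist

- a dimension $d\le(\chi/\varepsilon)^{O(1)}$,
- a function $g$ satisfying Assumption 1 with $\sigma=2$ and $s=O(d\ln d)$,
- a sequence of networks on at most $\chi$ nodes satisfying Assumption 2,

such that every randomized protocol with messages of at most $\kappa d$ bits that succeeds with probability $2/3$ on all inputs takes at least
$$c\max\Big\{\chi,\ \frac{(\chi/\varepsilon)^{4/5}}{\kappa+\ln(\chi/\varepsilon)}\Big\}$$
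rounds. This holds even if the nodes know the sequence of networks.

*Proof.* See Appendix C.

**Remark 1.** For $\varepsilon\ge\chi^{-3/2}$, the third term of (2) is at most the second. In Theorem 2, the bound $c\chi$ holds for messages of any length, and the instance for the other bound has $\chi=O(d)$. Hence $\kappa=O(L)$ covers the messages of Theorem 1, and the two theorems match up to logarithms.

We now describe the method. Its main parameters are
$$b=\min\{(\chi/\varepsilon)^{2/5},\ \chi^{2/3}\varepsilon^{-2/9}\},\quad k=\lceil\max\{b,\varepsilon^{-2/3}\}\rceil,\quad\alpha=\frac1{\sqrt b},\quad\lambda=\frac1{d\sqrt k},$$
$$J=\Big\lceil\frac5{\varepsilon\sqrt k}\Big\rceil,\quad\tau=\Big\lceil\frac{5\alpha(3\ln d+2)}{\varepsilon J}\Big\rceil,\quad N=J\tau,\quad\delta=\frac1{\lceil10d/\varepsilon\rceil}.$$
There are $J$ stages of $\tau$ steps each. The iterates lie in $X=\{x\in S_1(d):\min_lx_l\ge\delta\}$.

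A *virtual node* is a tuple $a=(i,\omega_1,\dots,\omega_{\sigma k})$, where $i$ is uniform and the points are independent samples from $\mu_i$. Put $g_a=\frac1{\sigma k}\sum_rg(\cdot,\omega_r)$. We write $\mathbb E_a$ for the average over virtual nodes and $\mathbb E_{a|i}$ for the average given $i$. Node $i$ simulates all of its virtual nodes.

At step $t$ of stage $j$, a virtual node has a dual iterate $y_a^t$, a center $\bar y_a^{j-1}$ and an offset $\Delta_a^j$. For $x\in X$ define
$$G_a(y)=g_a(y)-\langle y,\Delta_a^j\rangle+\tfrac\lambda2\|y-\bar y_a^{j-1}\|^2,$$
$$y_a(x)=\arg\max_{y\in Y}\big\{\langle x+\alpha x^ty_a^t,y\rangle-\tfrac\alpha2\langle x,y^2\rangle-G_a(y)\big\},\tag{3}$$
$$\Phi_a(x)=y_a(x)+\tfrac\alpha2\big(y_a(x)^2-(y_a^t)^2\big),\qquad\Phi=\mathbb E_a\Phi_a .$$
Each step approximates a point $\xi\in X$ such that
$$\langle\Phi(\xi)+3\alpha\ln(\xi/x^t),\ \xi-v\rangle\le0\quad\text{for all }v\in X.\tag{4}$$

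Let $\eta=\alpha/256$ and $K=\lceil2^{13}b\rceil$. The number of epochs $M=O(L)$, the precision $\zeta=e^{-O(L)}$ and the random rounding $R_\vartheta$ are specified in Appendix B.4. Node 1 is the *leader*.

**Algorithm 1 (proximal method with virtual nodes).**

1. Set $x^0=\mathbf 1/d$ and $y_a^0=\bar y_a^0=\Delta_a^1=0$. The leader collects and stores $M$ lists of $K$ independent virtual nodes.
2. For stages $j=1,\dots,J$, perform items 3 and 4.
3. For $t=(j-1)\tau,\dots,j\tau-1$:
   - Set $w=x^t$ and run one *epoch* for each stored list $(a_0,\dots,a_{K-1})$. In an epoch, the leader obtains from the network a vector $\hat\Phi$ with $\|\hat\Phi-\Phi(w)\|_\infty\le\zeta$. Starting from $v^0=w$, it computes for $q=0,\dots,K-1$
   $$v^{q+1}=\arg\min_{v\in X}\big\{\eta\langle\Phi_{a_q}(v^q)-\Phi_{a_q}(w)+\hat\Phi,v\rangle+3\alpha\eta\,\mathrm{KL}(v\|x^t)+\mathrm{KL}(v\|v^q)\big\}.$$
   It then replaces $w$ by a uniformly chosen one of $v^0,\dots,v^{K-1}$.
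   - The leader broadcasts $x^{t+1}=R_{\vartheta_t}(w)$, with a fresh uniform $\vartheta_t\in[0,1)$. Every virtual node sets $y_a^{t+1}=y_a(x^{t+1})$.
4. Let $\bar y_a^j$ be the average of $y_a^{t+1}$ over the stage. Node $i$ rounds $\mathbb E_{a|i}\bar y_a^j$ to a vector $\hat y_i^j$, with entrywise error at most $\zeta$. Set
$$e_a^j=\bar y_a^j-\hat y_i^j,\qquad\Delta_a^{j+1}=-\lambda(e_a^1+\dots+e_a^j)-\lambda e_a^j .$$
The leader collects $\hat y_i^j$ from the owners of its stored virtual nodes.
5. Output $\bar x=\frac1N\sum_{t=1}^Nx^t$.

The data collected in items 1 and 4 let the leader evaluate $\Phi_a$ for every stored $a$ without further communication.

## 4 Wasserstein barycenter problem

### 4.1 Wasserstein barycenter

Fix $d$ support points and costs $c(l,\omega)\in[0,1]$ for $l=1,\dots,d$. For $p\in S_1(d)$, let $\mathcal W(\mu,p)$ be the smallest expected cost of a coupling of $p$ and $\mu$. The barycenter problem is
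$$\min_{p\in S_1(d)}\frac1m\sum_{i=1}^m\mathcal W(\mu_i,p).\tag{5}$$
No regularization and no lower bound on the masses is needed. The setting of [1] is the case in which $\Omega$ consists of the same $d$ points.

### 4.2 Resulting algorithm for the WB problem

**Theorem 3.** Let Assumption 2 hold. In each of the following cases, all nodes obtain an $\varepsilon$-solution of (5) with probability at least $9/10$ within the number of rounds (2).

1. The set $\Omega$ is finite with $s$-bit points, and messages have $O(ds+(d+\chi)L)$ bits.
2. The $\mu_i$ are arbitrary Borel probability measures on $[0,1]^\nu$, the cost is $c(l,\omega)=\|z_l-\omega\|^2/\nu$ with $z_l\in[0,1]^\nu$, and messages have $O((d\nu+\chi)L)$ bits.

*Proof.* See Appendix D.

**Remark 2.** For fixed $\chi$ the bound is $\tilde O(\varepsilon^{-8/9})$. For $\varepsilon\ge\chi^{-1/4}$ it is $\tilde O(\chi)$, the cost of a single averaging. The latter is optimal up to logarithms, since the $\Omega(\chi)$ instance in Appendix C.4 is a barycenter problem.

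## Appendix A. Communication primitives

**Lemma 1.** Under Assumption 2, the following operations are possible.

1. The leader broadcasts one message in $O(\chi L)$ rounds.
2. The leader learns the average of vectors in $[-2,2]^d$ held by the nodes, with entrywise error $e^{-O(L)}$. This takes $O(\chi L)$ rounds with messages of $O(dL)$ bits and uses no randomness.
3. The leader collects $h\le e^{O(L)}$ items of $s'$ bits from nodes of its choice. This takes $O((\chi+h)L)$ rounds with messages of $O(s'+\chi L)$ bits. The failure probability can be made $e^{-CL}$ for any constant $C$.

*Proof.* (1) Put $D=\lceil\chi\ln m\rceil+1$. A product of any $D$ matrices $I-W_n/\lambda_{\max}$ is within $(1-1/\chi)^D<1/m$ of $\mathbf 1\mathbf 1^\top/m$, so it has no zero entry. Hence flooding during any $D$ rounds, consecutive or not, reaches every node.

(2) In each coordinate, iterate $u\leftarrow u-W_n\tilde u/\lambda_{\max}$, where $\tilde u$ is $u$ rounded to precision $\epsilon'$. The mean is preserved. After $r$ rounds the deviation from it is at most $2\sqrt m(1-1/\chi)^r+\chi\sqrt m\,\epsilon'$.

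(3) We use the argument of [21]. It suffices to collect $h\le\lceil\chi\rceil$ items in $O(\chi L)$ rounds. The leader first broadcasts their names. A packet consists of a coefficient vector in $\mathbb F_Q^h$ and the corresponding linear combination of the items, where $Q\ge(16m)^2$. In each round, every node sends a uniformly random combination of its packets.

Fix a nonzero $u\in\mathbb F_Q^h$. Call a node informed if it holds a packet whose coefficient vector is not orthogonal to $u$. Some node is informed at the start. Call a round good if every informed node sends such a packet. Given the past, a round is bad with probability at most $m/Q$. By (1), $D$ good rounds inform the leader.

Among $r=2D+4h$ rounds, fewer than $D$ are good with probability at most $2^r(m/Q)^{r-D}\le Q^{-2h}$. By a union bound over $u$, the leader's coefficient vectors span $\mathbb F_Q^h$ except with probability $1/Q$. It can then decode. Take $Q=e^{O(L)}$ large enough. ∎

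## Appendix B. Proof of Theorem 1

For $x,x'\in X$ put $H(x,x')=\mathrm{KL}(x\|x')+\mathrm{KL}(x'\|x)$. We use Pinsker's inequality $\|x-x'\|_1^2\le H(x,x')$ and the bounds
$$\sum_l\big(\sqrt{x_l}-\sqrt{x'_l}\big)^2\le\sum_l\frac{(x_l-x_l')^2}{x_l+x_l'}\le\tfrac12H(x,x'),\tag{6}$$
$$\langle h,x-x'\rangle\le\mathrm{KL}(x'\|x)+\langle x,h^2\rangle\quad\text{if }\|h\|_\infty\le1.\tag{7}$$
The second inequality in (6) compares the logarithmic and arithmetic means. Inequality (7) follows from $-\langle h,x'\rangle\le\mathrm{KL}(x'\|x)+\ln\langle x,e^{-h}\rangle$ and $e^{-h}\le1-h+h^2$.

We set $G_a=+\infty$ outside $Y$. The optimality condition for (3) is then
$$z_a(x):=x-\alpha\big(xy_a(x)-x^ty_a^t\big)\in\partial G_a(y_a(x)).\tag{8}$$

### B.1 Small offsets cancel the sampling error

**Lemma 2.** For every $v\in X$ there are vectors $\Delta_a^*$ with $\mathbb E_{a|i}\Delta_a^*=0$ and $\mathbb E_a\|\Delta_a^*\|^2\le1/(kd)$ such that every family $y_a\in Y$ satisfies
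$$\mathbb E_a\big[\langle y_a,v+\Delta_a^*\rangle-g_a(y_a)\big]\le F(v).$$

*Proof.* Let $y_i^*$ attain the maximum defining $f_i(v)$. There are subgradients $\pi_\omega\in\partial g(y_i^*,\omega)$ whose mean $\bar\pi=\int\pi_\omega\,d\mu_i$ satisfies $\langle v-\bar\pi,y-y_i^*\rangle\le0$ on $Y$. Let $\pi_a$ be the mean of $\pi_\omega$ over the sample of $a$, and put $\Delta_a^*=\pi_a-\bar\pi$. This vector is centered, and its second moment is at most $(\sigma/d)/(\sigma k)$.

Since $\pi_a\in\partial g_a(y_i^*)$ and $v+\Delta_a^*-\pi_a=v-\bar\pi$, the point $y_i^*$ maximizes $\langle y,v+\Delta_a^*\rangle-g_a(y)$ over $Y$. The average of this maximum given $i$ is $f_i(v)$. ∎

### B.2 Value approximation

**Lemma 3.** Suppose every $x^{t+1}\in X$ satisfies (4) with right-hand side $\varepsilon/5$. Then $\bar x$ is an $\varepsilon$-solution.

*Proof.* Let $p^*$ minimize $F$ and put $v=(1-d\delta)p^*+\delta\mathbf 1\in X$. Then $F(v)\le F(p^*)+\varepsilon/5$.

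*Step 1: the proximal steps.* Write $x,x',y,y'$ for $x^t,x^{t+1},y_a^t,y_a^{t+1}$, and let $z'=z_a(x')$. Direct expansion gives
$$\begin{aligned}\langle y',z'-v\rangle={}&\langle\Phi_a(x'),x'-v\rangle+\tfrac\alpha2\langle v,y'^2-y^2\rangle+\alpha\langle x,y^2\rangle-\alpha\langle x',y'^2\rangle\\&+\tfrac\alpha2\langle x-x',y'^2-y^2\rangle-\tfrac\alpha2\langle x,(y'-y)^2\rangle .\end{aligned}$$
Apply (7) with $h=(y'^2-y^2)/6$, for which $h^2\le(y'-y)^2/9$. It shows that the second line is at most $3\alpha\mathrm{KL}(x'\|x)$. The hypothesis gives
$$\langle\Phi(x'),x'-v\rangle\le\tfrac\varepsilon5+3\alpha\big[\mathrm{KL}(v\|x)-\mathrm{KL}(v\|x')-\mathrm{KL}(x'\|x)\big].$$
Let $u=u_i\in Y$ attain the maximum defining $f_i(\bar x)$. Since $\sum_t(x'-z')=\alpha x^Ny_a^N$, telescoping yields
$$\sum_t\mathbb E_a\big[\langle y',z'-v\rangle+\langle u,x'-z'\rangle\big]\le\tfrac{N\varepsilon}5+\alpha(3\ln d+2)\le\tfrac{2N\varepsilon}5.\tag{9}$$

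*Step 2: averaging over a stage.* By (8) and the $\lambda$-strong convexity of $G_a$, the bracket in (9) is at least
$$\langle u,x'\rangle-G_a(u)-\langle y',v\rangle+G_a(y')+\tfrac\lambda2\|u-y'\|^2 .$$
This expression is convex in $y'$, and $G_a$ is fixed within a stage. We may therefore replace $y'$ by $\bar y_a^j$. The terms $\frac\lambda2(\|u-\bar y_a^j\|^2-\|u-\bar y_a^{j-1}\|^2)$ telescope to at least $-\lambda d/2$. Divide by $\tau$ and drop the index $a$ from $\bar y$ and $\Delta$:
$$\sum_j\mathbb E_a\Big[\langle u,\bar x+\Delta^j\rangle-g_a(u)-\langle\bar y^j,v+\Delta^j\rangle+g_a(\bar y^j)+\tfrac\lambda2\|\bar y^j-\bar y^{j-1}\|^2\Big]\le\tfrac{2J\varepsilon}5+\tfrac{\lambda d}2.\tag{10}$$

From now on, redefine $e^j$ and $\Delta^j$ with the exact means $\mathbb E_{a|i}\bar y^j$ in place of $\hat y_i^j$. Each $\Delta^j$ changes by at most $\lambda dJ\zeta\le J\zeta$ in $\ell_1$. Our choice of $\zeta$ satisfies $\zeta\le\varepsilon/(10J)$, so (10) remains true with $3J\varepsilon/5$ in place of $2J\varepsilon/5$.

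Now $\mathbb E_{a|i}\Delta^j=0$, so the first two terms in (10) average to $F(\bar x)$. Both $\Delta^j$ and $\Delta^*$ are centered, so Lemma 2 gives
$$\mathbb E_a\big[\langle\bar y^j,v+\Delta^j\rangle-g_a(\bar y^j)\big]\le F(v)+\mathbb E_a\langle e^j,\Delta^j-\Delta^*\rangle .$$

*Step 3: the offsets.* Put $e^0=0$ and $\Sigma^j=e^1+\dots+e^j$, so that $\Delta^j=-\lambda(\Sigma^{j-1}+e^{j-1})$. We have
$$2\langle e^j,\Sigma^{j-1}+e^{j-1}\rangle\ge\|\Sigma^j\|^2-\|\Sigma^{j-1}\|^2-\|e^j-e^{j-1}\|^2 .$$
Sum over $j$ and use $-\frac\lambda2\|\Sigma^J\|^2-\langle\Sigma^J,\Delta^*\rangle\le\|\Delta^*\|^2/(2\lambda)$ to obtain
$$\sum_j\langle e^j,\Delta^j-\Delta^*\rangle\le\frac{\|\Delta^*\|^2}{2\lambda}+\frac\lambda2\sum_j\|e^j-e^{j-1}\|^2 .$$
Centering does not increase second moments, so on average the last sum is absorbed by the last term on the left of (10). Therefore
$$F(\bar x)-F(v)\le\frac{3\varepsilon}5+\frac1J\Big(\frac{\lambda d}2+\frac1{2\lambda kd}\Big)=\frac{3\varepsilon}5+\frac1{J\sqrt k}\le\frac{4\varepsilon}5.\qquad∎$$

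### B.3 Solving one proximal step

**Lemma 4.** Let $x,x'\in X$, $y=y_a(x)$ and $y'=y_a(x')$. Then $|\Phi_a(x)-\Phi_a(x')|\le2|y-y'|$ entrywise, and
$$\|y-y'\|_\infty\le\frac2{\alpha\delta}\|x-x'\|_1,$$
$$\langle\Phi_a(x)-\Phi_a(x'),x-x'\rangle\ge\tfrac\alpha4\langle x+x',(y-y')^2\rangle-2\alpha H(x,x').$$

*Proof.* The first claim holds because $\alpha\le1$. Monotonicity of $\partial G_a$ and (8) give
$$\langle y-y',x-x'\rangle\ge\tfrac\alpha2\langle x+x',(y-y')^2\rangle+\tfrac\alpha2\langle x-x',y^2-y'^2\rangle .$$
Hence $\alpha\delta\|y-y'\|_\infty^2\le2\|y-y'\|_\infty\|x-x'\|_1$, which is the second claim. For the third, add $\frac\alpha2\langle x-x',y^2-y'^2\rangle$ to both sides. Then use (6) and the entrywise bound
$$|x-x'|\,|y^2-y'^2|\le\tfrac14(x+x')(y-y')^2+4\frac{(x-x')^2}{x+x'}.\qquad∎$$

A variational inequality with a continuous operator on a compact convex set has a solution [24]. Fix a solution $\xi$ of (4), chosen as a function of the current state. Put
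$$H(v)=H(v,\xi),\qquad Q(v)=\mathbb E_a\big\langle v+\xi,(y_a(v)-y_a(\xi))^2\big\rangle .$$

**Lemma 5.** Suppose the list used in an epoch is independent of the state, of $w$ and of $\hat\Phi$. Then the new point $w^+$ satisfies
$$\mathbb E\big[H(w^+)+Q(w^+)\big]\le\tfrac12\big(H(w)+Q(w)\big)+16\zeta/\alpha .$$

*Proof.* Write $v=v^q$, $v'=v^{q+1}$, $a=a_q$ and
$$h=[\Phi_a(v)-\Phi_a(\xi)]-[\Phi_a(w)-\Phi_a(\xi)-\Phi(w)+\Phi(\xi)].$$
Add the optimality condition for $v'$, tested at $\xi$, to $\eta$ times (4), tested at $v'$. This gives
$$\eta\langle h,v'-\xi\rangle+3\alpha\eta H(v')\le\mathrm{KL}(\xi\|v)-\mathrm{KL}(\xi\|v')-\mathrm{KL}(v'\|v)+2\eta\zeta .$$
Since $\|h\|_\infty\le6$, inequality (7) applies to $\eta h$, and
$$\eta\langle h,v-\xi\rangle+3\alpha\eta H(v')\le\mathrm{KL}(\xi\|v)-\mathrm{KL}(\xi\|v')+\eta^2\langle v,h^2\rangle+2\eta\zeta.\tag{11}$$
By Lemma 4, $\mathbb E_a\langle h,v-\xi\rangle\ge\frac\alpha4Q(v)-2\alpha H(v)$. The second bracket in $h$ is centered, so
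$$\mathbb E_a\langle v,h^2\rangle\le8Q(v)+8\,\mathbb E_a\big\langle v,(y_a(w)-y_a(\xi))^2\big\rangle\le8Q(v)+16Q(w)+32H(v).$$
The last step uses $v\le2\xi+2(\sqrt v-\sqrt\xi)^2$, the bound $(y_a(w)-y_a(\xi))^2\le4$, and (6).

Substitute these bounds in (11) and sum over $q$. With $\eta=\alpha/256$ we get
$$\frac{\eta\alpha}8\sum_{q<K}\mathbb E\big[H(v^q)+Q(v^q)\big]\le2H(w)+16\eta^2KQ(w)+2\eta\zeta K .$$
Divide by $\eta\alpha K/8$ and use $K\ge2^{13}/\alpha^2$. ∎

### B.4 Reusing the sample

Let $\rho=\delta/\lceil100d/(\alpha\varepsilon)\rceil$. For $x\in X$ with partial sums $c_l=x_1+\dots+x_l$, define
$$[R_\vartheta(x)]_l=\rho\big(\lfloor c_l/\rho+\vartheta\rfloor-\lfloor c_{l-1}/\rho+\vartheta\rfloor\big).$$
Both $1/\rho$ and $\delta/\rho$ are integers, so $R_\vartheta(x)\in X$. Moreover,
$$\|R_\vartheta(x)-x\|_1\le d\rho,\qquad\Pr_\vartheta[R_\vartheta(x)\ne R_\vartheta(x')]\le d\|x-x'\|_1/\rho.\tag{12}$$
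Put $\epsilon_0=\rho/(20dN)$ and $\zeta=\alpha\epsilon_0^2/64$. Choose $M=O(L)$ with $2^{-M}(8+2\ln\frac1\delta)\le\epsilon_0^2/2$.

Consider the *ideal run*, in which $x^{t+1}=R_{\vartheta_t}(\xi)$ at every step. By Lemma 4, the operator in (4) is $7/(\alpha\delta)$-Lipschitz from $\ell_1$ to $\ell_\infty$. It is also bounded by $5/(\alpha\delta)$. So $R_{\vartheta_t}(\xi)$ satisfies (4) with right-hand side $19d\rho/(\alpha\delta)\le\varepsilon/5$. By Lemma 3, the ideal run outputs an $\varepsilon$-solution.

The states of the ideal run depend only on the shifts $\vartheta_t$, so they are independent of the stored lists. Let $w_t$ be the result of the $M$ epochs when they start from the ideal state at step $t$. Averaging is deterministic and follows a fixed timetable, so Lemma 5 applies to each epoch. Since $H+Q\le8+2\ln\frac1\delta$ on $X$,
$$\mathbb E\|w_t-\xi\|_1^2\le2^{-M}\big(8+2\ln\tfrac1\delta\big)+32\zeta/\alpha\le\epsilon_0^2 .$$
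The shift $\vartheta_t$ is independent of $w_t$ and $\xi$. By (12), $R_{\vartheta_t}(w_t)\ne R_{\vartheta_t}(\xi)$ with probability at most $1/(20N)$. If none of these $N$ events occurs and all collections succeed, the actual run equals the ideal run by induction on $t$.

### B.5 Final compilation

By Lemma 1, all collections succeed with probability at least $19/20$. The total failure probability is therefore at most $1/10$.

To obtain $\hat\Phi$, the leader broadcasts a point $\tilde w\in X$ of $O(dL)$ bits with $\|\tilde w-w\|_1\le\alpha\delta\zeta/8$. The network then averages the vectors $\mathbb E_{a|i}\Phi_a(\tilde w)$ to precision $\zeta/2$. By Lemma 4 the total error is at most $\zeta$.

There are $NM$ epochs, and $N=O(1+L/(\varepsilon\sqrt b))$ because $k\ge b$. Item 1 of the algorithm collects $MKk$ items of $\sigma s$ bits. Each of the $J$ stages collects at most $MK$ items of $O(dL)$ bits, and $J=O(k)$ because $k\ge\varepsilon^{-2/3}$. The number of rounds is thus
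$$O\Big(L^3\Big(\chi+\frac\chi{\varepsilon\sqrt b}+bk\Big)\Big).$$
With our choice of $b$ and $k$, each of the last two terms is $O((\chi/\varepsilon)^{4/5}+\chi^{2/3}\varepsilon^{-8/9})$. ∎

## Appendix C. Proof of Theorem 2

The notation of Algorithm 1 is not used in this appendix. The letter $C$ denotes absolute constants, and information is measured in nats.

**Theorem 4.** Let $T\le n$, and let $\mathbf A=(A_j)_{j\le T}$ and $\mathbf B=(B_j)_{j\le T}$ consist of independent Haar matrices in $SO(n)$. Fix a unit vector $v_0$ and put $v_j=B_jA_jv_{j-1}$. Alice holds $\mathbf A$, Bob holds $\mathbf B$, and both have private coins. They alternately send $r$ messages of bounded length, with transcript $\Pi$. Then every unit vector $\hat v$ determined by $\Pi$ satisfies
$$\mathbb E\langle\hat v,v_T\rangle^2\le C\Big(\frac{r+1}T+\frac{I(\mathbf A,\mathbf B;\Pi)}{Tn^2}\Big).$$

We may assume that $n$ is large. Let $\Pi_u$ denote the first $u$ messages. We use the *rectangle property*: independent inputs remain independent given the transcript, and a message does not change the conditional law of the other party's input.

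We also use concentration on $SO(k)$, $k\ge3$ [25, Chapter 5]. A function that is 1-Lipschitz in the Frobenius norm exceeds its mean by $t$ with probability at most $e^{-c_0kt^2}$, where $c_0>0$ is absolute. Put
$$\zeta=10^{-4},\qquad\gamma=\frac{c_0\zeta^2}{128},\qquad\beta=\min\Big\{\frac\zeta8,\frac\gamma{8\ln9}\Big\},\qquad\theta=\frac1{\beta n}.$$

### C.1 Regularizing a conditional law

Suppose one party holds $U\in SO(n)$ and the restriction $U|_E$ to a subspace $E$ is public. The *reference law* is the Haar law conditioned on $U|_E$. The *deficiency* is the divergence of the law of $U$, given all public information, from the reference law. The chain rule gives two facts.

- A discrete message raises the expected deficiency by its conditional mutual information with $U$.
- Publishing $U$ on a larger subspace lowers the expected deficiency by the divergence of the law of the published values from their reference law.

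Call the conditional law *regular* if
$$\Pr\big\{\|PU^\top ZUP'\|>\zeta+4|\operatorname{tr}Z|/n\big\}\le n^{-2}\tag{13}$$
for all matrices $Z$ with $\|Z\|\le1$ and all projectors $P,P'$ of rank at most $\beta n$ with ranges in $E^\perp$.

**Lemma 6.** The Haar law is regular. From any state, the holder can publish functions of $U$ and enlarge $E$ until the law is regular or $\dim E>\beta n$. The expected deficiency then drops by at least $\gamma n/4$ times the expected growth of $\dim E$.

*Proof.* Let $\dim E\le\beta n$. Take $1/4$-nets, each of size at most $9^{\beta n}$, in the unit spheres of the ranges of $P$ and $P'$. The event in (13) implies that some pair $(e,e')$ from the nets satisfies
$$\langle Ue,ZUe'\rangle>\zeta/2+2|\operatorname{tr}Z|/n.\tag{14}$$
Under the reference law, the left side has mean
$$\frac{\langle e,e'\rangle\operatorname{tr}(P_{UE}^\perp Z)}{n-\dim E}\le\frac{2|\operatorname{tr}Z|}n+\frac\zeta4 .$$
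It is 2-Lipschitz in $U$, so (14) has reference probability at most $e^{-\gamma n}$. A union bound proves the first claim.

Now suppose (13) fails for some $(P,P',Z)$, with probability $p>n^{-2}$. Such a triple can be chosen measurably, since a countable dense family suffices. The holder announces whether the event occurred. If it did, the holder names a pair satisfying (14), publishes $Ue$ and $Ue'$, and adds $e,e'$ to $E$.

The announcement has entropy at most $p(1+2\ln n+2\beta n\ln9)\le p\gamma n/2$. Given the named pair, the published values lie in a set of reference probability at most $e^{-\gamma n}$, so their divergence is at least $\gamma n$. The expected deficiency thus drops by at least $p\gamma n/2$, while the expected dimension grows by at most $2p$.

Repeat this step. Each repetition enlarges $E$ with probability above $n^{-2}$, so the process stops almost surely. ∎

### C.2 One pair of rotations causes a delay

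For the second-moment matrix $\Sigma$ of a unit vector, let
$$\phi(\Sigma)=\operatorname{tr}(\Sigma-\theta I)_+\in[0,1].$$
This measures how well the vector can be located in a subspace of small dimension.

**Lemma 7.** Let Alice and Bob have independent inputs. Alice's input determines a Haar matrix $A$. Bob's input determines a Haar matrix $B$ and a unit vector $x$. For a protocol with $r$ messages, put $x'=BAx$, $\Delta=I(A,B;\Pi)$ and
$$\Sigma_u=\mathbb E[xx^\top\mid\Pi_u,B],\quad\Sigma_u'=\mathbb E[x'x'^\top\mid\Pi_u,A],\quad\Gamma_u=\mathbb E\phi(\Sigma_u)-\mathbb E\phi(\Sigma_u').$$
Then $\Gamma_u\ge0$ and
$$\mathbb E\phi(\Sigma_r)\le2\sum_{u=0}^r\Gamma_u+C\frac{\Delta+r+1}{n^2}.$$

*Proof. Step 1: an extended transcript.* We maintain subspaces $E,E'$, initially zero, such that $A|_E$ and $B|_{E'}$ are public. After each message, three things happen.

1. Alice applies Lemma 6 to $A$.
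2. Bob publishes $B$ on $AE$ and adds $AE$ to $E'$.
3. Bob applies Lemma 6 to $B^\top$, which is public on $BE'$.

These additions stop for good once $\dim E'>\beta n$. The original protocol ignores them.

Let $\mathcal F_u$ be the extended transcript after message $u$, with subspaces $E_u,E_u'$. Let $\mathcal N_u$ be the event $\dim E_u'\le\beta n$. On this event both laws are regular and $AE_u\subset E_u'$. The extended transcript has the rectangle property and is a function of $(\Pi_u,A,B)$. Hence $\Sigma_u$ is also the second moment of $x$ given $\mathcal F_u$, $B$ and Alice's input.

Since $\mathcal F_{u-1}$ contains $\Pi_{u-1}$ and is a function of $(\Pi_{u-1},A,B)$, we have
$$I(A,B;\Pi_u\mid\mathcal F_{u-1})\le I(A,B;\Pi_u\mid\Pi_{u-1}).$$
So the original messages raise each of the two expected deficiencies by at most $\Delta$ in total. Deficiencies start at zero and are nonnegative. Lemma 6 and Markov's inequality give
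$$\mathbb E\dim E_r\le\frac{4\Delta}{\gamma n},\qquad\mathbb E\dim E_r'\le\frac{8\Delta}{\gamma n},\qquad1-\Pr(\mathcal N_r)\le\frac{C\Delta}{n^2}.\tag{15}$$

*Step 2: unpublished directions contribute to $\Gamma_u$.* Put $S_u=(\Sigma_u-\theta I)_+$ and $w_u=\mathbb E[1_{\mathcal N_u}\operatorname{tr}(P_{E_u}^\perp S_u)]$. We claim that
$$w_u\le2\Gamma_u+Cn^{-2}.\tag{16}$$

Let $\Lambda_A$ be the spectral projector of $\Sigma_u'$ for eigenvalues above $\theta$. It depends only on $(\Pi_u,A)$ and has rank at most $\beta n$. We have
$$\mathbb E\phi(\Sigma_u')=\mathbb E\operatorname{tr}\big[A^\top B^\top\Lambda_ABA(\Sigma_u-\theta I)\big].$$
Since $\Sigma_u-\theta I\preceq S_u$, it follows that
$$\Gamma_u\ge\mathbb E\operatorname{tr}\big[A^\top B^\top(I-\Lambda_A)BA\,S_u\big]\ge0.\tag{17}$$

Condition on $\mathcal F_u$ within $\mathcal N_u$, and drop the index $u$. Then $A$ and $B$ are independent, and $S$ is a function of $B$. Project the range of $\Lambda_A$ onto $(BE')^\perp$, and let $\Lambda_A'$ be the projector onto the resulting subspace. Put $Q_A=A^\top B^\top\Lambda_A'BA$. Then
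$$A^\top B^\top(I-\Lambda_A)BA\succeq I-A^\top P_{E'}A-Q_A.\tag{18}$$
The right side is a projector that vanishes on $E$. We bound its two subtracted terms on average over $A$.

For a unit vector $e\perp E$, regularity of $A$ with $P=P'=ee^\top$ and $Z=P_{E'}$ gives $\mathbb E_A\|P_{E'}Ae\|^2\le2\zeta$.

Let $\tilde A$ be an independent copy of $A$. Regularity with $Z=\tilde Aee^\top\tilde A^\top$ gives $\mathbb E\langle Ae,\tilde Ae\rangle^2\le2\zeta$. Summing over an orthonormal basis adapted to $E$, we get $\mathbb E|\operatorname{tr}A\tilde A^\top|\le(\beta+\sqrt{2\zeta})n$. For fixed $B$,
$$\|\mathbb E_AQ_A\|^2=\|\mathbb E_{A,\tilde A}Q_AQ_{\tilde A}\|\le\mathbb E_{A,\tilde A}\big\|\Lambda_A'B(A\tilde A^\top)B^\top\Lambda'_{\tilde A}\big\|.$$
For each $(A,\tilde A)$, apply (13) to $B^\top$ with $Z=A\tilde A^\top$. By Markov's inequality, outside a set of $B$ of probability $1/(\zeta n^2)$, the exceptional pairs $(A,\tilde A)$ have probability at most $\zeta$. For all other $B$,
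$$\|\mathbb E_AQ_A\|^2\le2\zeta+4\beta+4\sqrt{2\zeta}\le\tfrac1{16}.$$
For these $B$, the average of the right side of (18) is at least $(1-2\zeta-\frac14)P_E^\perp\succeq\frac12P_E^\perp$. Together with (17) and $\operatorname{tr}S\le1$, this proves (16).

*Step 3: published directions are found slowly.* Let $V_u$ be the orthogonal complement of $E_{u-1}$ in $E_u$. It is zero outside $\mathcal N_{u-1}$. It is also zero after a message of Bob, because the law of $A$ then stays regular. After a message of Alice, it is determined by $\mathcal F_{u-1}$ and her input. In all cases,
$$\mathbb E\|P_{V_u}x\|^2=\mathbb E\operatorname{tr}(P_{V_u}\Sigma_{u-1})\le\theta\,\mathbb E\dim V_u+w_{u-1}.$$
Sum over $u$ and use $S_r\preceq\Sigma_r$:
$$\mathbb E\phi(\Sigma_r)\le1-\Pr(\mathcal N_r)+w_r+\mathbb E\|P_{E_r}x\|^2\le1-\Pr(\mathcal N_r)+\theta\,\mathbb E\dim E_r+\sum_{u=0}^rw_u .$$
The lemma follows from (15) and (16). ∎

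### C.3 Proof of Theorem 4

Put
$$\Psi_{j,u}=\mathbb E\,\phi\big(\mathbb E[v_jv_j^\top\mid\Pi_u,\mathbf A,B_{>j}]\big)\in[0,1].$$
Fix $j$ and condition on $(A_{<j},B_{>j})$. Then $v_{j-1}$ is determined by Bob's input, so Lemma 7 applies with $(A,B,x)=(A_j,B_j,v_{j-1})$. By the rectangle property, conditioning on more of Alice's input changes neither $\Sigma_u$ nor $\Sigma_u'$. After averaging over the conditioning, we get $\Psi_{j-1,u}\ge\Psi_{j,u}$ and
$$\Psi_{j-1,r}\le2\sum_{u=0}^r(\Psi_{j-1,u}-\Psi_{j,u})+C\frac{\Delta_j+r+1}{n^2},\tag{19}$$
where $\Delta_j=I(A_j,B_j;\Pi\mid A_{<j},B_{>j})$. The matrices are independent, so
$$\Delta_j\le I(A_j;\Pi\mid A_{<j},\mathbf B)+I(B_j;\Pi\mid\mathbf A,B_{>j}).$$
By the chain rule, $\sum_j\Delta_j\le2I(\mathbf A,\mathbf B;\Pi)$. Summing (19) over $j$ gives
$$T\Psi_{T,r}\le2(r+1)+C\frac{I(\mathbf A,\mathbf B;\Pi)+T(r+1)}{n^2}.$$
Finally, $\mathbb E\langle\hat v,v_T\rangle^2\le\Psi_{T,r}+\theta$, and $\theta\le C/T$. ∎

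### C.4 The network

Let $\ell=\lfloor\chi/18\rfloor$. The network has two *gateways*, each joined to its own $\ell$ leaves by edges of weight 1. It also has $\ell$ *relays*, which become the *center* in cyclic order, one per round. The center is joined to the other relays with weight 1 and to both gateways with weight $\ell$. Thus $m=3\ell+2$.

Let $W$ be the weighted Laplacian. Weighted degrees are at most $3\ell$, so $\|W\|\le6\ell$. Comparing each leaf with its gateway gives $\sum_v(x_v-x_{\rm center})^2\le3x^\top Wx$. The positive eigenvalues are therefore at least $1/3$, and Assumption 2 holds.

Between two turns as the center, a relay hears only centers. By induction, the center's message in round $u$ depends on gateway messages only up to round $u-\ell$.

Give one gateway and its leaves to Alice, and the other gateway and its leaves to Bob. Fix the inputs of the relays and all coins. In turn $j$, the speaker can compute and send the messages of their own gateway up to round $j\ell$. An $R$-round protocol thus yields a two-party protocol with $r$ messages and transcript entropy $\mathrm H(\Pi)$, where
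$$r\le R/\ell+2,\qquad\mathrm H(\Pi)\le4R\kappa d.\tag{20}$$
Its transcript determines the outputs of the relays.

**The bound $\Omega(\chi)$.** Take a barycenter problem with $d=2$. By Appendix D it has the form (1) with $\sigma=2$. Alice's leaves all hold one point, whose cost vector is either $(0,1)$ or $(1,0)$. All other nodes hold a point with costs $(0,0)$. Alice's leaves form at least a fifth of the nodes, so the two instances have no common $\varepsilon$-solution. Bob's gateway cannot distinguish them during the first $\ell$ rounds, whatever the message length. Hence $R\ge\ell$.

### C.5 The hard functions

Put $L_0=\ln(\chi/\varepsilon)$ and, for a small absolute constant $c_1$,
$$b=\Big\lceil\frac{(\chi/\varepsilon)^{2/5}}{36}\Big\rceil,\qquad n=b^2,\qquad T=\Big\lfloor\frac{c_1}{\varepsilon\sqrt b\,L_0}\Big\rfloor,\qquad d=1+2Tb^2n .$$
We have $b\le\ell$ because $\varepsilon\ge\chi^{-3/2}$, and $T\le n$ when $c_1$ is small. If $T$ is below a large absolute constant, then $(\chi/\varepsilon)^{4/5}=O(\chi L_0)$ and the bound $\Omega(\chi)$ suffices. So assume that $T$ is large.

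**Chains.** There are $b^2$ chains, split into $b$ groups of size $b$. Chain $a$ has matrices $U_{a,1},\dots,U_{a,2T}$. Alice holds those with odd index and Bob those with even index. Each matrix is an independent Haar matrix rounded to a fixed net of $SO(n)$, with operator error at most $1/(128T)$. Put $v_{a,0}=v_0$ and $v_{a,t}=U_{a,t}v_{a,t-1}$.

**Coordinates.** Write $x\in\mathbb R^{d-1}$ as $(x_{a,t})$, with $x_{a,t}\in\mathbb R^n$ and $1\le t\le2T$. Let $O$ be a linear isometry from $\mathbb R^{d-1}$ onto $\mathbf 1^\perp\subset\mathbb R^d$, chosen below. Put
$$\Lambda=4\sqrt{\ln d},\qquad\rho=\frac1{\Lambda b\sqrt{2Td}},\qquad p(x)=\frac{\mathbf 1}d+\rho\,Ox,$$
$$Z_0=\Big\{p(x):\ \sum_a\|x_{a,t}\|^2\le2b^2\text{ for every }t\Big\}.$$
Every $z\in Z_0$ satisfies $\|z\|^2\le2/d$.

**Sample points.** A point $\omega\in\Omega$ is either the symbol $0$, or it lists a chain $a$, a parity, and the $T$ matrices of that chain with that parity. It takes $O(Tn^2\ln d)=O(d\ln d)$ bits. For a point of the second kind, let $Z_\omega$ consist of all $p(x)\in Z_0$ such that

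- $x_{a',t}=0$ for all $t$ and all other chains $a'$ in the group of $a$;
- $x_{a,t}=U_{a,t}x_{a,t-1}$ for all $t$ of the given parity, where $x_{a,0}=bv_0$.

These sets are nonempty, convex and compact. Define $g(y,\omega)=\max_{z\in Z_\omega}\langle y,z\rangle$. Assumption 1 holds with $\sigma=2$.

**Inputs.** For each group and parity, take the uniform measure on the corresponding $b$ points $\omega$. Give it to $\lfloor\ell/b\rfloor$ leaves of the party that holds those matrices. All other nodes hold the point $0$, so their function is $\operatorname{dist}_1(p,Z_0)$, the $\ell_1$ distance to $Z_0$. Each of the $2b$ *hard functions* has weight at least $1/(10b)$ in $F$ and equals
$$f(p)=\operatorname{dist}_1\Big(p,\ \frac1b\sum_\omega Z_\omega\Big)\ge\operatorname{dist}_1(p,Z_0).$$
The set $\frac1b\sum_\omega Z_\omega$ is contained in the zero set of the affine function
$$\psi(x)=\sum_a\sum_t\big(\langle v_{a,t-1},x_{a,t-1}\rangle-\langle v_{a,t},x_{a,t}\rangle\big).$$
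Here $a$ runs over the group, $t$ runs over the parity, and now $x_{a,0}=v_0$. The gradient of $\psi$ has norm at most $\sqrt{2Tb}$.

**Choice of $O$.** Call an input *flat* if $\|O\xi\|_\infty\le\Lambda\|\xi\|/\sqrt d$ holds for $\xi=(v_{a,t})$ and for the gradients of all $2b$ functions $\psi$. For a random isometry, each coordinate violates this bound with probability at most $2d^{-4}$. By a union bound and averaging, we can fix $O$ so that the input is flat with probability at least $5/6$. This fixes $g$ before any protocol is chosen.

### C.6 Final compilation

Consider a flat input. The point $p^*=p((v_{a,t}))$ lies in the simplex, and we claim that $F(p^*)=0$. For the point $\omega$ of chain $a$, take the coordinates $bv_{a,t}$ on that chain, zero on the rest of its group, and $v_{a',t}$ on all other groups. This gives a point of $Z_\omega$. The $b$ points of a group average to $p^*$, which proves the claim.

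Let $p$ be an $\varepsilon$-solution, and let $p(x)$ be a nearest point of $Z_0$ in $\ell_1$. Then $\|p-p(x)\|_1\le F(p)\le\varepsilon$, so $F(p(x))\le2\varepsilon$. The hard functions therefore sum to at most $20b\varepsilon$ at $p(x)$. By flatness and Hölder's inequality, each of them satisfies
$$|\psi(x)|\le\rho^{-1}\Lambda\sqrt{2Tb/d}\;f(p(x))=2\Lambda^2Tb^{3/2}f(p(x)).$$
The sum of all the functions $\psi$ telescopes. Since $\Lambda^2=O(L_0)$, for small $c_1$ we obtain
$$b^2-\sum_a\langle v_{a,2T},x_{a,2T}\rangle\le40\Lambda^2Tb^{5/2}\varepsilon\le b^2/2 .$$
Let $\hat v_a$ be the direction of $x_{a,2T}$, chosen arbitrarily if that vector is zero. The Cauchy–Schwarz inequality and the definition of $Z_0$ give
$$\frac1{b^2}\sum_a\langle\hat v_a,v_{a,2T}\rangle^2\ge\frac18 .$$

Now take an $R$-round protocol as in Theorem 2, and apply this decoding to the output of a relay. With probability at least $1/2$, the input is flat and the protocol succeeds. So we can fix the coins so that the last average has expectation at least $1/16$. Replacing the rounded matrices by the Haar matrices moves each $v_{a,2T}$ by at most $1/64$. The expectation then stays at least $1/32$.

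Apply Theorem 4 to each chain, treating the other chains as private coins. The chains are independent, so their mutual informations with $\Pi$ sum to at most $\mathrm H(\Pi)$. Averaging over chains and using (20) gives
$$\frac1{32}\le C\Big(\frac{R/\ell+3}T+\frac{R\kappa d}{b^2Tn^2}\Big)\le C\Big(\frac{R/\ell+3}T+\frac{3\kappa R}n\Big).$$
Since $T$ is large,
$$R=\Omega\big(\min\{\ell T,\ n/\kappa\}\big)=\Omega\Big(\frac{(\chi/\varepsilon)^{4/5}}{\kappa+L_0}\Big).$$
Taking the harder of this instance and the one in C.4 proves Theorem 2. ∎

## Appendix D. Proof of Theorem 3

Let $\Omega$ be finite and put $g(y,\omega)=\max_l(y_l-c(l,\omega))$. Linear programming duality gives
$$\mathcal W(\mu,p)=\max_{y\in\mathbb R^d}\Big\{\langle y,p\rangle-\int g(y,\omega)\,d\mu(\omega)\Big\}.$$
Replace each $y_l$ by $\min_\omega(g(y,\omega)+c(l,\omega))$. This does not decrease $y$ and does not increase $g$. Afterwards, any two coordinates of $y$ differ by at most 1. The objective is unchanged when a constant is added to $y$, so the maximum is attained in $Y$.

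Thus (5) has the form (1). The function $g(\cdot,\omega)$ is convex and 1-Lipschitz, so Assumption 1 holds with $\sigma=d$. Theorem 1 gives the first case.

In the second case, each node rounds the coordinates of $\omega$ down to multiples of $\varepsilon/8$. Every cost changes by at most $\varepsilon/4$, and hence so does the objective. The rounded points have $s=O(\nu\ln\varepsilon^{-1})$ bits. It remains to apply the first case with accuracy $\varepsilon/2$. ∎
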